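\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\operatorname{avg}}

\title{How Many Labels Is Unsupervised Calibration Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction spends labeled examples on calibration. A recent proposal replaces them with unlabeled examples and reuses the training labels, with guarantees that depend on the smoothness of the learned score. This paper asks how many labels can be replaced when the learning algorithm is arbitrary. A method receives $m+k$ labeled samples and unlimited unlabeled samples, and may process them in any way. It must give training-conditional coverage $1-\alpha$, with sets as small as those that the algorithm, trained on $m$ samples and perfectly calibrated, gives at level $1-\alpha+\eps$. If a fraction $\beta$ of the labels is uniform noise and there are at least $m^3$ classes, the optimal $\eps$ is of order $(1+k+\sqrt{\beta m})^{-1/2}$. Unlabeled samples are then worth $\sqrt{\beta m}$ labels up to constants, and one model fit suffices to obtain that value. For any number of classes, including two, they are worth at most of order $m^{2/3}$ labels at high confidence levels. The lower bounds hold for methods that know both the algorithm and the distribution of the instances.
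\end{abstract}

\section{Introduction}

Split conformal prediction \cite{VGS,Vovk} learns a score from $m$ labeled samples and chooses a threshold from $k$ further labeled samples. Given the data, the resulting coverage is within order $k^{-1/2}$ of its target, whatever the learning algorithm, the distribution and the number of classes. An accuracy of $\eps$ therefore costs about $\eps^{-2}$ labels that contribute nothing to training.

Unlabeled samples are usually much cheaper, but on their own they cannot calibrate informative sets \cite{Cauchois}. Mazuelas \cite{Mazuelas} combined them with the training labels and bounded the coverage gap by $O(M\sqrt{1/n+1/m})$. Here $n$ is the number of unlabeled samples and $M$ is the kernel norm needed to interpolate the learned sets. The norm $M$ may grow with the sample sizes and with the number of classes. This leaves open what unlabeled samples can achieve at the level of generality of split conformal prediction.

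Earlier work does not settle this question. Full conformal prediction and jackknife+ lack training-conditional guarantees in general \cite{BianBarber}, although reusing the training data is justified under stability or privacy \cite{LiangBarber,ChoAwan}. The best splitting ratio has been studied within the split conformal family \cite{Das}. Limits on black-box evaluation appear in \cite{LuoBarber,Talwar}, and \cite{Talwar} also shows that unlabeled samples help for self-correctable concept classes. The closest lower bounds are those of Gastpar et al.\ \cite{Gastpar1,Gastpar2} and Feldman et al.\ \cite{Feldman}. They exhibit known algorithms whose error cannot be estimated to constant accuracy from the training sample. Those results concern one prescribed model and no additional labels. A constant number of fresh labels already gives constant accuracy, so they do not say how many labels can be saved.

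This paper treats all methods at once, including those that retrain the model or discard it. Its contributions are the following.
\begin{itemize}
\item We give a method that is valid for every distribution and fits the model once. Under label noise of level $\beta$, it converts each unlabeled sample into one calibration label, up to order $\sqrt{\beta m}$ of them (Theorem~\ref{th:upper}).
\item We prove that no method does better when the number of classes is at least $m^3$. This gives the minimax rate for all $m$ and $k$ (Theorem~\ref{th:many}).
\item We prove that, for every number of classes, unlabeled samples cannot improve the rate of split conformal prediction once $k$ is of order $m^{2/3}$. The bound is also sharp in the confidence level (Theorem~\ref{th:any}).
\item We obtain both lower bounds from one principle (Lemma~\ref{lem:dilution}): a valid method cannot rely on its last labels unless they are distinguishable from noise. Just below a phase transition, such labels are useful and yet not distinguishable.
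\end{itemize}

\emph{Notations:} $[t]=\{1,\dots,t\}$ and $(t)_l=t(t-1)\cdots(t-l+1)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $P(g)$ for the expectation of $g$ under $P$, and $\KL$ for the Kullback--Leibler divergence.

\section{Preliminaries and problem formulation}

Let $P$ be a distribution on $\mathcal X\times[c]$ with $c\ge2$. A set-prediction rule is a measurable set $C\subset\mathcal X\times[c]$ with sections $C(x)$. Its coverage is $P(C)$, and its size is $|C|=\E\,\#C(X)$. Throughout, $\alpha,\delta\in(0,1/2]$, $L=\log(1/\delta)$, $m\ge1$ and $k\ge0$.

A \emph{learner} maps $m$ labeled samples to a score $S:\mathcal X\times[c]\to\mathbb R$. The score defines the rules $C_q=\{S\le q\}$ for $q\le\infty$. An oracle that knew $P$ would reach coverage $\gamma<1$ with size
\[
\Lambda(\gamma)=\inf\{|C_q|:P(C_q)\ge\gamma\}.
\]
We set $\Lambda(\gamma)=c$ for $\gamma\ge1$. This size is random because $S$ is trained on $m$ i.i.d.\ samples from $P$.

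A \emph{method} receives $m+k$ labeled and $n$ unlabeled i.i.d.\ samples and returns a rule $\hC$. The case $n=\infty$ means that it receives the marginal distribution of $X$. The method may be randomized and designed for the particular learner, and $\hC$ need not be of the form $C_q$. The method is \emph{valid} if
\begin{equation}\label{valid}
\Prb\{P(\hC)\ge1-\alpha\}\ge1-\delta\qquad\text{for every }P.
\end{equation}
Validity is easy to obtain with large sets, so we compare sizes with those of the oracle. For $0\le\beta\le\alpha/2$, let $\mathcal P_\beta$ be the class of distributions with $P(y|x)\ge\beta/c$ for all $x,y$. Equivalently, each label is replaced by a uniform one with probability $\beta$. The class $\mathcal P_0$ contains all distributions. A method has \emph{excess at most $\eps$} if
\begin{equation}\label{excess}
\Prb\{|\hC|\le\zeta\}\ge\Prb\{\Lambda(1-\alpha+\eps)\le\zeta\}-\tfrac14
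\qquad\text{for every }\zeta\text{ and every }P\in\mathcal P_\beta.
\end{equation}
The tolerance $1/4$ is a convention. A smaller fixed tolerance preserves the lower bounds and changes only the constants in the upper bound.

The \emph{minimax excess} $\eps^*=\eps^*(m,k,n,c,\beta,\alpha,\delta)$ is the infimum of the $\eps$ such that every learner, on every instance space, admits a valid method with excess at most $\eps$. It is at most $\alpha$ and does not increase with $k$ or $n$. Split conformal prediction shows that $\eps^*=O(\sqrt{L/k})$. If $\eps^*$ is of order $\sqrt{L/(k+j)}$, we say that the unlabeled samples are worth $j$ labels.

The setting of \cite{Mazuelas} corresponds to $k=0$ and $\hC=C_{\widehat q}$. Suppose that such a procedure has two-sided coverage gap at most $\gamma$ with probability $1-\delta\ge3/4$, for every $P$. Run with target $1-\alpha+\gamma$, it is valid and has excess at most $3\gamma$. Lower bounds on $\eps^*$ therefore apply to coverage gaps as well.

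\section{Exchanging unlabeled samples for calibration labels}

Algorithm~\ref{alg} frees $j$ labeled samples for calibration. It fills their places in the training set with unlabeled instances that carry random labels.

\begin{algorithm}[h]
\caption{Split conformal prediction with exchanged samples}\label{alg}
\begin{algorithmic}[1]
\State Set $j=\min\{n,\lfloor\sqrt{\beta m}/6\rfloor\}$. If $k+j=0$, return $\mathcal X\times[c]$.
\State Put $m$ labeled samples in the training sequence and $k$ in the calibration set.
\State If $j\geq1$, form $j$ disjoint groups of $\lfloor m/j\rfloor$ training positions, and pick one position uniformly from each group.
\State Move the picked samples to the calibration set. Replace each of them by an unlabeled instance with an independent uniform label.
\State Run the learner on the modified sequence to obtain $S$.
\State Set $e=\sqrt{\log(4/\delta)/(2(k+j))}$. Let $\widehat q$ be the smallest $q$ such that a fraction at least $1-\alpha+e$ of the calibration scores is at most $q$, or $\infty$ if there is none.
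\State Return $C_{\widehat q}$.
\end{algorithmic}
\end{algorithm}

Hiding synthetic samples at random positions is the shuffling technique for sample amplification of Axelrod et al.\ \cite{Axelrod1,Axelrod2}. Training on randomly labeled instances was used for a different kind of guarantee in \cite{RATT}.

\begin{theorem}\label{th:upper}
For every learner and every number of classes, Algorithm~\ref{alg} is valid. If $k+j\ge1$, its excess is at most
\[
\sqrt{\frac{2\log(4/\delta)}{k+\min\{n,\lfloor\sqrt{\beta m}/6\rfloor\}}}\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The noise level enters only the comparison of sizes, so a wrong value of $\beta$ does not affect coverage. The algorithm uses very few unlabeled samples and never looks at a label twice. One might expect to gain much more by retraining many times, or by exploiting the full distribution of the instances. The next section shows that this is not possible in general.

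\section{Limits of unsupervised calibration}

Both lower bounds use a hidden parameter that becomes learnable at a critical sample size. When $\Delta$ samples are still missing, a learner can already gain coverage of order $\Delta^{-1/2}$ at a fixed set size. At that point each sample adds only order $1/\Delta$ to the evidence that the labels are informative. Turning order $\Delta$ labels into noise is then hard to detect, although it removes a fixed fraction of the attainable gain. A valid method has to allow for this possibility unless $k$ is comparable to $\Delta$. The strength of the bound depends on how small $\Delta$ can be made. The proofs use validity only on $\mathcal P_\beta$.

\subsection{The minimax rate with many classes}

\begin{theorem}\label{th:many}
There is $\kappa>0$, depending only on $\alpha$, such that
\[
\eps^*\ge\frac{\kappa}{\sqrt{1+k+\sqrt{\beta m}}}
\]
for all $m,k,\beta,\delta$, all $n\le\infty$ and all $c\ge\max\{2,m^3\}$. Consequently, if also $n\ge\sqrt{\beta m}$, then
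\[
\eps^*\asymp\big(1+k+\sqrt{\beta m}\big)^{-1/2},
\]
with constants that depend only on $\alpha$ and $\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

For guarantees that are uniform in the number of classes, the value of unlabeled samples thus stops growing at $n\asymp\sqrt{\beta m}$. With no additional labels and a fixed positive noise level, the optimal rate is $m^{-1/4}$. Without noise, unlabeled samples do not change the rate at all. This does not contradict the bounds in \cite{Mazuelas}. It shows that no other method can remove their score-dependent terms.

The hard distribution is a softmax model with Gaussian instances, built on the negatively spiked Wishart model (see, e.g., \cite{BKW}). The learner is elementary. Each label comes with a feature vector, and its score increases with the distance from that vector to the span of the vectors of the training labels.

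\subsection{Any number of classes}

\begin{theorem}\label{th:any}
There are $\kappa,\delta_0>0$, depending only on $\alpha$, such that
\[
\eps^*\ge\kappa\min\Big\{1,\sqrt{\frac{L}{k+L^{1/3}m^{2/3}}}\Big\}
\]
for all $m,k,\beta$, all $n\le\infty$, all $c\ge2$ and all $\delta\le\delta_0$. Consequently, if $k\ge L^{1/3}m^{2/3}$, then $\eps^*\asymp\min\{1,\sqrt{L/k}\}$, with constants that depend only on $\alpha$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:any}.
\end{proof}

Even in binary classification, ordinary split conformal prediction is rate-optimal as soon as a fraction of order $m^{-1/3}$ of the labels is held out. With $k=0$, no method has a general rate faster than $m^{-1/3}$.

The hard problem here is link prediction in the censored block model \cite{HLM,ABBS}, slightly below its recovery threshold. The learner sums over self-avoiding paths, an idea from \cite{Massoulie,MNS,HS}. Posterior correlations are bounded by the information-percolation method of \cite{PW,AB}. The appendix proves the forms of these tools that are needed.

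\section{Conclusion}

For arbitrary learners, unlabeled samples can replace calibration labels, but only a limited number of them. With many classes and label noise $\beta$, that number is of order $\sqrt{\beta m}$, and a single modified training run attains it. With any number of classes it is at most of order $m^{2/3}$ at high confidence levels. Larger savings require assumptions on the learner or the distribution, such as the smoothness used in \cite{Mazuelas}.

\paragraph{Limitations:} For $c<m^3$ and $k\ll m^{2/3}$, the upper and lower bounds do not match. In particular, for noisy binary labels we only place the value of unlabeled samples between $m^{1/2}$ and $m^{2/3}$. The lower bounds are worst-case statements, and the hard instances depend on $m$ and $k$. The constants are not optimized, and $\delta_0$ in Theorem~\ref{th:any} is very small, so the results describe rates and not numerical thresholds.

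\appendix
\section*{Appendices}

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:dilution}
Let $u$ be a random parameter, $U$ a fixed distribution and $\theta\in[0,1]$. Given $u$, let $Z_1,\dots,Z_N$ be i.i.d.\ from $P_u$, and let $Z'_1,\dots,Z'_N$ be i.i.d.\ from $(1-\theta)P_u+\theta U$. Define
\[
I_t=\E\,\KL\big(\mathrm{Law}(Z_{t+1}\mid Z_1,\dots,Z_t)\,\big\|\,U\big).
\]
Let $B\subset[N]$ contain each index with probability $\theta$, independently of each other and of everything else. Given $(B,Z_1,\dots,Z_N)$, draw $v$ from the posterior of $u$ based only on $(Z_i)_{i\notin B}$. Then
\[
\KL\big(\mathrm{Law}(v,Z_1,\dots,Z_N)\,\big\|\,\mathrm{Law}(u,Z'_1,\dots,Z'_N)\big)\le\E\sum_{t=N-|B|}^{N-1}I_t.
\]
\end{lemma}
\begin{proof}
Generate $Z'_i$ from $U$ if $i\in B$ and from $P_u$ otherwise. By convexity, it suffices to bound the divergence for a fixed $B$. The pairs $(v,(Z_i)_{i\notin B})$ and $(u,(Z'_i)_{i\notin B})$ have the same law. Given the first pair, $(Z_i)_{i\in B}$ follows the predictive distribution based on $(Z_i)_{i\notin B}$. Given the second pair, $(Z'_i)_{i\in B}$ follows $U^{\otimes|B|}$. The chain rule and exchangeability give the stated sum.
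\end{proof}

\begin{lemma}\label{lem:second}
Let $\eta,\eta'$ be bounded random elements of a Hilbert space that are i.i.d.\ given a $\sigma$-field $\mathcal G$. If $g$ is $\mathcal G$-measurable, then
\[
\E[\langle g,\eta\rangle^2\mid\mathcal G]\le\|g\|^2\,\E[\langle\eta,\eta'\rangle^2\mid\mathcal G]^{1/2}.
\]
\end{lemma}
\begin{proof}
The left side equals $\langle g\otimes g,\E[\eta\otimes\eta\mid\mathcal G]\rangle$, and $\|\E[\eta\otimes\eta\mid\mathcal G]\|^2=\E[\langle\eta,\eta'\rangle^2\mid\mathcal G]$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:twopoint}
For all $c\ge2$ and $n\le\infty$, we have $\eps^*\ge\frac14\min\big\{\alpha/4,\sqrt{\alpha L/(25(m+k))}\big\}$.
\end{lemma}
\begin{proof}
Let $\gamma$ denote the minimum, and set $p_1=1-\alpha/2$ and $p_0=p_1-\gamma$. Under $P_i$, let $X$ be uniform on $[0,1]$. Let $Y$ be independent of $X$, equal to $1$ with probability $p_i$, and otherwise uniform on the remaining labels. Both distributions belong to $\mathcal P_\beta$. The learner always returns $S(x,1)=x$ and $S(x,y)=2$ for $y\ne1$.

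Set $\zeta=(1-\alpha+\gamma/4)/p_1\in[1/2,1]$. Under $P_1$ we have $\Lambda(1-\alpha+\gamma/4)\le\zeta$. A method with excess at most $\gamma/4$ therefore satisfies $|\hC|\le\zeta$ with probability at least $3/4$. Under $P_0$, a rule of that size has coverage at most $p_0\zeta<1-\alpha$. For a valid method the same event then has probability at most $\delta$.

The divergence between Bernoulli$(3/4)$ and Bernoulli$(\delta)$ is at least $L/6$. Indeed, this holds at $\delta=1/2$, and its derivative in $L$ is at least $1/2$. By data processing,
\[
\frac L6\le(m+k)\,\KL(P_1\|P_0)\le\frac{(m+k)\gamma^2}{p_0(1-p_0)}\le\frac{4(m+k)\gamma^2}{\alpha}\le\frac{4L}{25},
\]
which is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Validity is trivial if $k+j=0$. Otherwise, the $k+j$ calibration samples are i.i.d.\ from $P$ and independent of $S$, because the positions are picked independently of the data. Condition on $S$, and let $q_0$ be the lower $(1-\alpha)$-quantile of $S(X,Y)$. Undercoverage implies $\widehat q<q_0$. In that case the event $\{S<q_0\}$, whose probability is at most $1-\alpha$, has empirical frequency at least $1-\alpha+e$. By Hoeffding's inequality this has probability at most $\delta/4$, which proves \eqref{valid}.

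We now prove \eqref{excess} with $\eps=2e$. This is trivial if $2e\ge\alpha$. Otherwise, let $q_1$ be the lower $(1-\alpha+2e)$-quantile, so that $|C_{q_1}|$ is the oracle size for the score $S$. Hoeffding's inequality gives $\Prb\{\widehat q>q_1\}\le\delta/4\le1/8$. It remains to show that, for $P\in\mathcal P_\beta$ and $j\ge1$, the modified training sequence is within $1/8$ of $P^{\otimes m}$ in total variation.

A randomly labeled instance has density $w(x,y)=1/(cP(y|x))\le1/\beta$ with respect to $P$. Under $P$, this density has mean $1$ and variance at most $1/\beta$. The density of a modified group is the average of $w$ over its $\lfloor m/j\rfloor\ge m/(2j)$ positions. The groups are independent, so the chi-square divergence of the whole sequence is at most
\[
\Big(1+\frac{2j}{\beta m}\Big)^j-1\le\exp(1/18)-1<\frac1{16}.
\]
The total variation distance is at most half the square root of this quantity. \qed

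\section{Proof of Theorem~\ref{th:many}}\label{app:many}

The upper bound in the second assertion follows from Theorem~\ref{th:upper} and $\eps^*\le\alpha$. For the lower bound we may take $n=\infty$. Set $N=m+k$ and
\[
\Delta=\big\lceil M(1+k+\sqrt{\beta m})\big\rceil,
\]
where $M$ is a large constant that depends only on $\alpha$. If $\Delta>m$, then $N\le2\Delta$ and Lemma~\ref{lem:twopoint} gives the result. We therefore assume $m\ge\Delta\ge M$. The notation $o(\cdot)$ refers to $M\to\infty$ with $\alpha$ fixed, uniformly in all other parameters.

\paragraph{Step 1: the distributions.} Set
\[
d=\lceil(1-\beta)m\rceil+\Delta,\qquad\tau=m^{-1/2},\qquad c_0=\lceil m^{7/4}\rceil.
\]
Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and define
\[
G=\mathcal N(0,I),\qquad G_u=\mathcal N\big(0,I-(1-\tau^2)uu^\top\big),\qquad H_u=\mathcal N(0,I-uu^\top).
\]
The density $\psi_u=dG_u/dG$ is at most $1/\tau$. An instance $x=(x_1,\dots,x_{c_0})$ consists of $c_0$ independent vectors with law $G$. For $\theta\in[0,1]$, let
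\[
P_{u,\theta}(y|x)=\frac\beta c+(1-\beta)\,\mathbb I\{y\le c_0\}\Big[(1-\theta)\frac{\psi_u(x_y)}{\sum_{y'\le c_0}\psi_u(x_{y'})}+\frac\theta{c_0}\Big].
\]
These distributions lie in $\mathcal P_\beta$ and share the same marginal. On this family, a method is therefore a fixed randomized function of the labeled samples. All sizes below refer to this common marginal.

We approximate $P_{u,\theta}$ by the following law $\widetilde P_{u,\theta}$. With probability $\beta$, the label is uniform on $[c]\setminus[c_0]$ and all vectors have law $G$. Otherwise the sample is \emph{active}: the label $y$ is uniform on $[c_0]$, the vector $x_y$ has law $(1-\theta)G_u+\theta G$, and the other vectors have law $G$. In both cases the vectors are independent given the label.

Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\bar\psi=c_0^{-1}\sum_y\psi_u(x_y)$. Comparing the two mixtures component by component and using convexity,
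\[
\mathrm{Hel}^2(P_{u,\theta},\widetilde P_{u,\theta})\le\frac{2c_0}{c}+\E\big(1-\bar\psi^{1/2}\big)^2\le\frac{2c_0}c+\frac1{c_0\tau}=O(m^{-5/4}).
\]
Since $N\le2m$ and $\Delta\le m$, we obtain two facts.
\begin{enumerate}
\item[(a)] Samples of size $N$ from the two laws are at total variation distance $o(1)$.
\item[(b)] The coverages of any rule under the two laws differ by $O(m^{-5/8})=o(\Delta^{-1/2})$.
\end{enumerate}
Let $T_t$ be the number of active samples among the first $t$ samples from $\widetilde P_{u,\theta}$. The standard deviation of $T_m$ is at most $\sqrt{\beta m}\le\Delta/M$, and $0\le T_N-T_m\le k\le\Delta/M$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{typical}
d-T_m=(1+o(1))\Delta\qquad\text{and}\qquad d-T_N=(1+o(1))\Delta.
\end{equation}
The law of the set of active indices depends on neither $u$ nor $\theta$.

\paragraph{Step 2: a chi-square expansion.} Let $F_D$ be the distribution function of $\chi^2_D$, and let $\xi$ be standard normal and independent of $\chi^2_{D-1}$. For $s\in[0,1]$ and $t=F_D^{-1}(q)$, define
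\[
\Psi_D(q,s)=\Prb\{\chi^2_{D-1}+s\xi^2\le t\}=q+\E\int_{t-\xi^2}^{t-s\xi^2}F'_{D-1}(r)\,dr.
\]
As $D\to\infty$, the standardized chi-square densities converge uniformly to $\varphi$, and $(t-D)/\sqrt{2D}\to\Phi^{-1}(q)$. Dominated convergence gives
\begin{equation}\label{expansion}
\Psi_D(q,s)=q+\frac{(1-s)\,\varphi(\Phi^{-1}(q))+o(1)}{\sqrt{2D}},
\end{equation}
uniformly in $s\in[0,1]$ and in $q$ in compact subsets of $(0,1)$. From now on, fix
\[
p=\frac{1-\alpha}{1-\beta},\qquad\omega=\frac{\varphi(\Phi^{-1}(p))}{\sqrt{2\Delta}},\qquad q=p-0.995\,\omega,\qquad\zeta=qc_0,\qquad\eps=0.002\,\omega.
\]
Since $p\in[1/2,1-\alpha/2]$, this $\eps$ has the order claimed in the theorem.

\paragraph{Step 3: the learner.} Let $\mathbf Z$ be the matrix whose rows are the vectors $x_y$ of the training samples with $y\le c_0$. Let $\Pi$ be the orthogonal projection onto its null space, and let $D$ be the rank of $\Pi$. The score is $S(x,y)=F_D(\|\Pi x_y\|^2)$ if $y\le c_0$ and $D\ge1$, and $S(x,y)=2$ otherwise.

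Suppose that the training samples come from $\widetilde P_{u,0}$ and that \eqref{typical} holds. Then $D=d-T_m$ almost surely, $|C_q|=\zeta$, and
\[
\widetilde P_{u,0}(C_q)=(1-\beta)\Psi_D(q,s),\qquad s=1-(1-\tau^2)\|\Pi u\|^2.
\]
Given $u$ and $T_m$, the vector $\mathbf z=\mathbf Zu$ has law $\mathcal N(0,\tau^2I)$. Moreover, $\mathbf Z\mathbf Z^\top=\mathbf W+\mathbf z\mathbf z^\top$, where $\mathbf W$ is a $T_m\times T_m$ Wishart matrix with $d-1$ degrees of freedom, independent of $\mathbf z$. Hence
\[
1-\|\Pi u\|^2=\mathbf z^\top(\mathbf Z\mathbf Z^\top)^{-1}\mathbf z\le\mathbf z^\top\mathbf W^{-1}\mathbf z.
\]
The right side has mean $\tau^2T_m/(D-2)=o(1)$, so $s=o(1)$ with probability $1-o(1)$. On that event, \eqref{expansion} shows that the coverage of $C_q$ is $1-\alpha+(1-\beta)(0.005+o(1))\omega$. Using (a), (b) and $\beta\le1/4$, we get, under $P_{u,0}$,
\begin{equation}\label{learner1}
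\Prb\{\Lambda(1-\alpha+\eps)\le\zeta\}=1-o(1).
\end{equation}

\paragraph{Step 4: the posterior.} Consider the random map $w\mapsto\sqrt{1-\tau^2}\,w+\tau w'$, where $w'\sim G$ is independent of $w$. It sends $H_u$ to $G_u$ and $G$ to $G$. Samples from $\widetilde P_{u,\theta}$ can thus be generated from latent vectors with law $(1-\theta)H_u+\theta G$, one for each active index, by a mechanism that involves neither $u$ nor $\theta$.

Suppose that $t$ latent vectors are drawn from $H_u$, and let $D=d-t\ge6$. They are orthogonal to $u$, and their joint law with $u$ is rotation invariant. The posterior of $u$ is therefore uniform on the unit sphere of their orthogonal complement, which has dimension $D$. Let $\Pi_t$ be the projection onto that complement.

Under the predictive law of a new latent vector $w$, the component $w-\Pi_tw$ is standard Gaussian in the span. Independently, $\Pi_tw$ is rotation invariant with squared norm $\chi^2_{D-1}$. The predictive density with respect to $G$ is thus proportional to $1/\|\Pi_tw\|$. Bounding $\KL$ by the chi-square divergence and using Jensen's inequality, the quantity in Lemma~\ref{lem:dilution} for the family $H_u$ and the reference $G$ satisfies
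\begin{equation}\label{info1}
I_t\le\frac{\E[1/\chi^2_D]}{\E[(\chi^2_D)^{-1/2}]^2}-1\le\frac D{D-2}-1=\frac2{D-2}.
\end{equation}

Now let $v$ follow this posterior, and let $g:\mathbb R^d\to[0,1]$ be a fixed function with $G(g)\le q$. We claim that
\begin{equation}\label{posterior}
\E\,G_v(g)\le\Psi_D(q,0)\qquad\text{and}\qquad\mathrm{Var}\,G_v(g)=O(D^{-3/2}).
\end{equation}
For the mean, write $G_v(g)=H_v(\bar g)$, where $\bar g(w)=\E\,g(\sqrt{1-\tau^2}\,w+\tau w')$. This function takes values in $[0,1]$ and satisfies $G(\bar g)\le q$. By the Neyman--Pearson lemma, its predictive mean is at most that of $\mathbb I\{\|\Pi_tw\|^2\le F_D^{-1}(q)\}$, which equals $\Psi_D(q,0)$.

For the variance, note that $G_v(g)=\langle g,\psi_v\rangle$ in $L^2(G)$ and that $\|g\|\le1$. The variance is then at most the largest eigenvalue $\lambda$ of the covariance operator of $\psi_v$. Let $v'$ be an independent copy of $v$, and set $\varrho=(v^\top v')^2$. A Gaussian integral gives
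\[
K(v,v'):=\langle\psi_v,\psi_{v'}\rangle-1=\big(1-(1-\tau^2)^2\varrho\big)^{-1/2}-1\in\Big[0,\frac{\varrho}{1-\varrho}\Big].
\]
The variable $\varrho/(1-\varrho)$ is distributed as a ratio of independent $\chi^2_1$ and $\chi^2_{D-1}$ variables, so $\E K^2\le3/((D-3)(D-5))$. The covariance operator has the same nonzero eigenvalues as the integral operator on the sphere with kernel $K-\E K$. The latter commutes with rotations and annihilates constants. Each of its nonzero eigenvalues therefore has multiplicity at least $D$, the smallest dimension of a space of nonconstant spherical harmonics. Hence $D\lambda^2\le\E K^2$, which proves \eqref{posterior}.

\paragraph{Step 5: the contradiction.} Suppose that a valid method has excess at most $\eps$. Draw $u$, generate $N$ samples from $\widetilde P_{u,0}$ through their latent vectors, and run the method. By \eqref{excess}, \eqref{learner1} and (a), we have $|\hC|\le\zeta$ with probability at least $3/4-o(1)$.

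Set $\theta=\Delta/(50(1-\beta)m)\le1$. Condition on a set of active indices that satisfies \eqref{typical}, and construct $B$ and $v$ from the $T_N$ latent vectors as in Lemma~\ref{lem:dilution}. If \eqref{typical} fails, define $v$ arbitrarily. We have $\E|B|=(0.02+o(1))\Delta$, and $|B|=(0.02+o(1))\Delta$ with probability $1-o(1)$. Given $B$, the latent vectors and $\hC$, the vector $v$ follows the posterior of Step 4, with
\[
D=d-T_N+|B|=(1.02+o(1))\Delta.
\]
Define $g(z)=c_0^{-1}\sum_{y\le c_0}\Prb\{y\in\hC(X)\mid X_y=z\}$, where the probability is over a fresh instance $X$. If $|\hC|\le\zeta$, then $G(g)\le q$ and
\[
\widetilde P_{v,\theta}(\hC)\le\frac{\beta\zeta}{c-c_0}+(1-\beta)\big[(1-\theta)G_v(g)+\theta G(g)\big].
\]
The first term is $o(\omega)$. Since $1/\sqrt{1.02}<0.991$, equations \eqref{expansion} and \eqref{posterior} and Chebyshev's inequality give $G_v(g)\le q+0.992\,\omega=p-0.003\,\omega$, except with probability $o(1)$. Together with (b), this yields
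\[
\Prb\{P_{v,\theta}(\hC)<1-\alpha\}\ge3/4-o(1).
\]

By \eqref{info1}, the divergence in Lemma~\ref{lem:dilution} is at most $0.04+o(1)$. By Pinsker's inequality and data processing, the joint law of $v$ and the sample is within $0.15+o(1)$, in total variation, of the joint law of $u$ and $N$ samples from $\widetilde P_{u,\theta}$. By (a), the same holds with $P_{u,\theta}$ in place of $\widetilde P_{u,\theta}$. On average over $u$, the method run on samples from $P_{u,\theta}$ therefore undercovers with probability at least $0.6-o(1)$. For $M$ large this exceeds $1/2\ge\delta$, which contradicts \eqref{valid}. \qed

\section{Proof of Theorem~\ref{th:any}}\label{app:any}

The upper bound in the second assertion again follows from Theorem~\ref{th:upper}. For the lower bound, take $n=\infty$. Let $a_0,K_0\ge1$ be absolute constants that are fixed in Step 4, and set
\[
R=\big\lceil100(3200K_0/\alpha)^2\big\rceil,\qquad a=\Big\lfloor\frac{L}{4\log(1+R)}\Big\rfloor,\qquad\Delta=\big\lceil k+18L^{1/3}m^{2/3}\big\rceil.
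\]
Choose $\delta_0$ so that $a\ge a_0$ for all $\delta\le\delta_0$. If $m<R\Delta$, Lemma~\ref{lem:twopoint} gives the result. We therefore assume $m\ge R\Delta$, which implies $a\le L\le\Delta$. Additional samples can only help, so we give the method $N=m+\Delta$ labeled samples.

\paragraph{Step 1: the distributions.} Set $b=1-\beta(c-2)/c\in[1-\alpha/2,1]$ and
\[
\ell=\lfloor m/\Delta\rfloor\ge9,\qquad d=2048\ell^3,\qquad\sigma^2=\frac\ell d,\qquad t_*=m+2\Delta,\qquad\rho^2=\frac{ad}{2bt_*}.
\]
We will use the following consequences of these choices:
\begin{equation}\label{params}
\rho^2\le\frac{1024Lm^2}{b\Delta^3}\le\frac14,\qquad d\le\frac{t_*}2\le m,\qquad t_*\le2\ell\Delta,\qquad\rho^2\sigma^2\ge\frac a{4\Delta}.
\end{equation}
There are $a$ blocks with $d$ vertices each. An instance consists of an edge $e=(s,i,j)$, uniform on $[a]\times[d]^2$, and an independent variable $V$, uniform on $[0,1]$. Assign the values $\bar y=+1$ and $\bar y=-1$ to two of the labels, and $\bar y=0$ to the others. Under the reference law $U$, the label is independent of the instance. The two signed labels have probability $b/2$ each, and the others have probability $\beta/c$ each.

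The hidden parameter $u$ consists of independent uniform signs $u_{s,i}$, and we write $u_e=u_{s,i}u_{s,j}$. Let $P_u$ have density $1+\eta_u$ with respect to $U$, where $\eta_u=\rho\bar yu_e$. All mixtures of $P_u$ and $U$ lie in $\mathcal P_\beta$ and have the same marginal. We also write
\[
\nu=\frac{2b\rho^2}{ad^2}=\frac1{dt_*}.
\]

\paragraph{Step 2: the posterior.} Let $v,v'$ be independent draws from the posterior given $t<t_*$ samples. Let $Q_s$ be the average of $v_ev'_e$ over the edges of block $s$, and let $Q=a^{-1}\sum_sQ_s$. We claim that
\begin{equation}\label{overlap}
\E Q\le p_t,\qquad\E Q_sQ_{s'}\le3p_t^2\ \text{ for all }s,s',\qquad\text{where }p_t=\frac{t_*}{d(t_*-t)}.
\end{equation}
These expectations are averages of $\E\big(\E[F\mid\text{samples}]^2\big)$, with $F=u_e$ and $F=u_eu_{e'}$ respectively.

Condition on the instances and on which labels are signed. Replace the signed labels, one at a time, by observations that reveal the sign $\xi$ of their edge with probability $\rho^2$ and reveal nothing otherwise. Given all the other observations, let $\mu$ be the mean of $\xi$, and let $\mu'$ be its covariance with $F$. The original label increases the second moment of the conditional mean of $F$ by $\rho^2\mu'^2/(1-\rho^2\mu^2)$. Its replacement increases it by $\rho^2\mu'^2/(1-\mu^2)$. Both increases vanish if $\mu^2=1$. Thus no replacement decreases the quantity of interest.

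After all the replacements, call a sample \emph{open} if it reveals its sign. Each sample is open and joins a given pair of distinct vertices of a block with probability $\nu$, independently of the other samples. The conditional mean of $F$ is $\pm1$ if every open component contains an even number of the endpoints in $F$, counted with multiplicity. Otherwise it is zero.

For two independent uniform vertices of a block, the expected number of open paths between them, including the trivial path, is at most
\[
\frac1d+\sum_{l\ge1}d^{l-1}(t\nu)^l=p_t.
\]
This gives the first bound in \eqref{overlap}. For four endpoints, the parity condition implies that one of their three pairings is realized by two open paths with no sample in common. To see this, take the symmetric difference of two connecting paths and decompose it into paths and cycles. By independence, each pairing contributes at most $p_t^2$. This gives the second bound.

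In $L^2(U)$ we have $\langle\eta_v,\eta_{v'}\rangle=b\rho^2Q$, and $b\rho^2p_t=a/(2(t_*-t))$. The expected chi-square divergence between the predictive law and $U$ equals $\E\langle\eta_v,\eta_{v'}\rangle$. Therefore
\begin{equation}\label{info2}
I_t\le\frac a{t_*-t}\qquad\text{and}\qquad\big(\E\langle\eta_v,\eta_{v'}\rangle^2\big)^{1/2}\le\frac a{t_*-t}.
\end{equation}
By \eqref{params}, we also have $p_m\le\sigma^2$.

\paragraph{Step 3: moments of a path sum.} The $m$ training samples form a multigraph. For $e=(s,i,j)$ with $i\ne j$, define
\[
h(e)=\sum_{\pi}\prod_{o\in\pi}\rho\bar y_o.
\]
The sum is over the self-avoiding paths $\pi$ from $(s,i)$ to $(s,j)$ with length in $(\ell,2\ell]$, and $o$ runs over the samples on the path. Set $h(e)=0$ if $i=j$. Let $\Xi=\avg_eh(e)u_e$. Counting vertices and sample indices gives
\begin{equation}\label{mean}
\E\Xi=\frac1d\sum_{l=\ell+1}^{2\ell}\Big(\frac m{t_*}\Big)^l\frac{(d)_{l+1}}{d^{l+1}}\frac{(m)_l}{m^l}\ge\frac{\sigma^2}{110}.
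\end{equation}
Here we used that $(m/t_*)^{2\ell}\ge\exp(-4)$, and that the product of the last two ratios is at least $1-l^2/d\ge1/2$. We next show that
\begin{equation}\label{fourth}
\E\,h(e)^4\le1600\,\sigma^4\qquad\text{for every }e.
\end{equation}

Expand $h(e)^4$ as a sum over four potential paths $\pi_1,\dots,\pi_4$. Each step of a potential path is a pair of vertices together with a sample index. A term vanishes if one index is attached to two different pairs. Otherwise, the distinct edges of the union are independent given $u$. An edge used once or twice contributes a factor of absolute value $\nu$. An edge used three or four times contributes $\rho^2\nu\le\nu/4$. After summing over its index, each edge has weight at most $m\nu\le1/d$, with a further factor $1/4$ if all four paths use it. Ignoring these further factors, the choices of $\pi_1$ have total weight at most $\ell/d=\sigma^2$.

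Cut each of $\pi_2,\pi_3,\pi_4$ at the vertices that belong to earlier paths. Each piece is either an old edge or an \emph{ear}, meaning a path with two distinct old endpoints whose edges and interior vertices are new. Let $g$ be the total number of ears. We use three bounds.
\begin{itemize}
\item The union has a cycle space of dimension $g$, so it contains at most $2^g$ paths from $i$ to $j$. Hence $\pi_1$ and the ordered list of ears leave at most $8^g$ choices for $(\pi_2,\pi_3,\pi_4)$.
\item The union has at most $8\ell$ vertices. If they are numbered in order of appearance, each of the $2g$ endpoints of the ears has at most $8\ell$ choices.
\item Given its endpoints, the choices for an ear have total weight at most $\sum_{l=1}^{2\ell}d^{l-1}d^{-l}=2\sigma^2$.
\end{itemize}
If $g=0$, the four paths coincide, and the contribution is at most $4^{-\ell}\sigma^2\le\sigma^4$ because $\ell\ge9$.

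If $g\ge1$, the first ear has both endpoints on $\pi_1$. Let $r$ and $r'$ be the distances along $\pi_1$ from $i$ and from $j$ to the nearest endpoint of an ear. The first $r$ and the last $r'$ edges of $\pi_1$ are distinct and are used by all four paths, which gives a factor $4^{-r-r'}$. There are at most $(2g)^2$ ways to choose which two endpoints are the nearest ones, and $\sum_{r,r'\ge0}4^{-r-r'}\le2$. The total contribution of the terms with $g\ge1$ is thus at most
\[
\sigma^2\sum_{g\ge1}8^g\cdot8g^2(8\ell)^{2g-2}(2\sigma^2)^g=128\sigma^4\sum_{g\ge1}g^2\Big(\frac{1024\ell^3}d\Big)^{g-1}=1536\,\sigma^4.
\]
This proves \eqref{fourth}.

\paragraph{Step 4: the learner.} Write $\Xi=a^{-1}\sum_s\Xi_s$, where $\Xi_s$ is the average over block $s$. For $s\ne s'$ we have $\E\Xi_s\Xi_{s'}\le\E\Xi_s\,\E\Xi_{s'}$. Indeed, paths in different blocks use different samples, and $(m)_{l+l'}\le(m)_l(m)_{l'}$. Lemma~\ref{lem:second} and the Cauchy--Schwarz inequality, together with \eqref{overlap} and \eqref{fourth}, give $\E\Xi_s^2\le40\sigma^2\cdot\sqrt3\,p_m\le70\sigma^4$. Hence
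\[
\mathrm{Var}\,\Xi\le70\sigma^4/a.
\]
Let $f$ be $h/(K_0\sigma)$ clipped to $[-1,1]$. Then $|h-K_0\sigma f|\le h^2/(K_0\sigma)$, and the same tools give
\[
\E\big|\Xi-K_0\sigma\avg_ef(e)u_e\big|\le\frac{40\sigma}{K_0}(3p_m^2)^{1/4}\le\frac{60\sigma^2}{K_0}.
\]
By \eqref{mean} and the inequalities of Chebyshev and Markov, we can fix the absolute constants $a_0$ and $K_0$ so that $K_0\sigma\avg_ef(e)u_e\ge\sigma^2/200$ with probability at least $0.99$. On that event, \eqref{params} gives
\[
\Gamma:=\rho\avg_ef(e)u_e\ge\gamma:=\frac1{400K_0}\sqrt{\frac a\Delta}.
\]

The score is $S=V-\frac\alpha2\bar yf(e)$ for the two signed labels, and $S=2$ for the others. Set
\[
\eps=\frac{\alpha\gamma}8,\qquad q=\frac{1-\alpha-\eps}b\in\Big[\frac\alpha2,1-\frac\alpha2\Big],\qquad\zeta=2q.
\]
This $\eps$ has the order claimed in the theorem. We have $|C_q|=\zeta$ and $P_u(C_q)=bq+b\alpha\Gamma/2$. Since $b\ge3/4$, it follows that
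\begin{equation}\label{learner2}
\Prb\{\Lambda(1-\alpha+\eps)\le\zeta\}\ge0.99,
\end{equation}
where the probability includes the draw of $u$.

\paragraph{Step 5: the contradiction.} Suppose that a valid method has excess at most $\eps$. Draw $u$ and run the method on $N$ samples from $P_u$. By \eqref{excess} and \eqref{learner2}, we have $|\hC|\le\zeta$ with probability at least $0.74$. Every label has probability at most $b/2$ under $U$, so on that event $U(\hC)\le1-\alpha-\eps$.

Construct $B$ and $v$ as in Lemma~\ref{lem:dilution} with $\theta=R\Delta/N\le1$, and let $P_{v,\theta}=(1-\theta)P_v+\theta U$. Then
\[
P_{v,\theta}(\hC)=U(\hC)+(1-\theta)\langle\mathbb I_{\hC},\eta_v\rangle.
\]
Apply Lemma~\ref{lem:second} conditionally on $B$, the sample and $\hC$. With \eqref{info2} and the binomial bound $\E[1/(1+|B|)]\le1/(\theta N)$, this gives
\[
\E\langle\mathbb I_{\hC},\eta_v\rangle^2\le\E\frac a{\Delta+|B|}\le\frac a{R\Delta}\le\frac{\eps^2}{100}.
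\]
Hence $P_{v,\theta}(\hC)<1-\alpha$ with probability at least $0.73\ge1/2$.

On the other hand, if the method is run on samples from $P_{u,\theta}$, validity gives $P_{u,\theta}(\hC)<1-\alpha$ with probability at most $\delta$. By data processing, the divergence in Lemma~\ref{lem:dilution} is at least $L/2-\log2$. That lemma, \eqref{info2} and Jensen's inequality now yield
\[
\frac L2-\log2\le\E\sum_{i=1}^{|B|}\frac a{\Delta+i}\le a\,\E\log\Big(1+\frac{|B|}\Delta\Big)\le a\log(1+R)\le\frac L4.
\]
This is a contradiction, because $a\ge1$ implies $L>4\log2$. \qed

\end{document}
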